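# A short proof of the Alvarez–Attouch convergence theorem via the rest point of the free motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a maximal monotone operator on a real Hilbert space, having at least one zero. Alvarez and Attouch showed that the inertial proximal iteration

$$x^{k+1}-x^k-\alpha_k(x^k-x^{k-1})+\lambda_kA(x^{k+1})\ni 0,$$

with $\lambda_k\ge\lambda>0$ and $0\le\alpha_k\le\alpha<1$, converges weakly to a zero of $A$ whenever $\sum\alpha_k|x^k-x^{k-1}|^2<\infty$. We give a short proof by following, in place of $x^k$, the point at which the iteration would come to rest if $A$ were switched off. This point obeys a one-step inequality, so the second-order difference inequality of the usual proof, and the lemma that handles it, are not needed. The proof only requires $\sum\alpha_k^2|x^k-x^{k-1}|^2<\infty$. It also shows that summability is automatic when $\alpha<1/3$, without the customary assumption that $\{\alpha_k\}$ is nondecreasing.

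**Key words:** maximal monotone operator, inertial proximal method, change of variables, quasi-Fejér sequence, weak convergence.

## 1 Introduction

Given a maximal monotone operator $A$ on a real Hilbert space $H$, consider the problem

$$(\mathcal P)\qquad\text{find a point of } S:=\{x\in H: 0\in A(x)\},$$

where $S$ is assumed nonempty. The inertial proximal method starts from $x^0,x^1\in H$ and determines $x^{k+1}$ by

$$x^{k+1}-x^k-\alpha_k(x^k-x^{k-1})+\lambda_kA(x^{k+1})\ni0,\qquad k\ge1. \tag{1}$$

The choice $\alpha_k\equiv0$ gives the proximal point algorithm of Martinet [11] and Rockafellar [15]. According to Alvarez and Attouch [1, Theorem 2.1], if $\lambda_k\ge\lambda>0$, $0\le\alpha_k\le\alpha<1$ and

$$\sum_{k=1}^\infty\alpha_k|x^k-x^{k-1}|^2<\infty, \tag{2}$$

then $\{x^k\}$ converges weakly to a solution of $(\mathcal P)$. The purpose of this note is to give a simpler proof of this theorem, with no additional assumption (cf. Theorem 2.1 below).

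The difficulty is that inertia may carry the iterates away from a point $z\in S$. The sequence $\varphi_k:=|x^k-z|^2$ need not decrease, and one works instead with the second-order inequality

$$\varphi_{k+1}-\varphi_k\le\alpha_k(\varphi_k-\varphi_{k-1})+(\alpha_k+\alpha_k^2)|x^k-x^{k-1}|^2-|v^{k+1}|^2, \tag{3}$$

where $v^{k+1}:=x^{k+1}-x^k-\alpha_k(x^k-x^{k-1})$. The proof in [1] passes from (3) to a recurrence for the positive parts $[\varphi_k-\varphi_{k-1}]_+$, iterates it, and sums the result. It then builds a monotone sequence to show that $\varphi_k$ converges, and finally returns to (3) to show that $v^k\to0$. The later proofs known to us keep a scalar inequality of this kind, whose analysis is either repeated, as in [10], or quoted as a lemma, as in [7, Lemma 3]. The most economical version we know (see [2, Proposition 2.3 and Theorem 2.4]) shortens the derivation of (3), but still needs that lemma.

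We remove the inertia before taking norms. The idea is easiest to see on the heavy ball equation $\ddot x+\gamma\dot x+\nabla f(x)=0$, $\gamma>0$, from which (1) originates. If the force were switched off, friction would bring the ball to rest at $p=x+\dot x/\gamma$. Only the force can move this point, and indeed $\gamma\dot p+\nabla f(x)=0$. For (1), the corresponding rest point is

$$p^k=x^{k-1}+t_k(x^k-x^{k-1}),\qquad t_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots.$$

We will see that $p^k-p^{k+1}$ is a positive multiple of an element of $A(x^{k+1})$, while (2) makes $p^k-x^k$ square summable. The classical argument for $\alpha_k\equiv0$ then applies to $p^k$, up to a summable error. A single one-step inequality replaces (3) and all the work on positive parts. The same inequality gives convergence for arbitrary $\alpha_k\in[0,\alpha]$ when $\alpha<1/3$ and $\lambda_k\ge\lambda>0$, with no summability hypothesis (cf. Proposition 2.1).

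The ingredients are not new. The point $p^k$ is familiar in convex minimization. It appears in the analysis of the explicit heavy ball method [9] and of its iterate-moving-average form [16], [8, Lemma 7.3]. It is also the auxiliary sequence of Nesterov-type methods [6], and is used in the recent proofs that their iterates converge (see [5]). The series $t_k$ is taken from Attouch and Cabot [3], who also use it for monotone inclusions in [4]. Inequality (9) below is the basic estimate for the hybrid proximal extragradient method of Solodov and Svaiter [17], and the concluding argument is Opial's [14]. Our contribution is the observation that this change of variables reduces the Alvarez–Attouch theorem to that estimate. We are not aware of an earlier proof along these lines.

## 2 Asymptotic convergence

### 2.1 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $H$, and $\rightharpoonup$ for weak convergence. Maximal monotonicity of $A$ means that, for all $x,w\in H$,

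$$w\in A(x)\iff\langle w-v,x-u\rangle\ge0\ \text{ for all } u\in H \text{ and } v\in A(u).$$

By Minty's theorem [13], inclusion (1) has exactly one solution $x^{k+1}$ when $\lambda_k>0$. This makes the method well defined, but is not used in the proofs. We shall need the following identity, which is checked by expanding the squares:

$$2\langle p-q,x-z\rangle=|p-z|^2+|q-x|^2-|q-z|^2-|p-x|^2. \tag{4}$$

### 2.2 Main result

Convergence proofs for proximal methods, with or without inertia, end with the following classical step (cf. [14, 15]). We prove it to keep the note self-contained.

**Lemma 2.1** *Let $A$ be maximal monotone with $S\neq\emptyset$, and let $\{x^k\}\subset H$ satisfy:*

(a) *$\{|x^k-z|\}$ converges for each $z\in S$.*

(b) *There are $w^k\in A(x^k)$, $k\ge2$, with $|w^k|\to0$.*

*Then $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** By (a) the sequence is bounded, so it suffices to show that its weak subsequential limits lie in $S$ and coincide. Suppose $x^{k_j}\rightharpoonup x$. Whenever $v\in A(u)$, passing to the limit in $\langle w^{k_j}-v,x^{k_j}-u\rangle\ge0$ gives $\langle 0-v,x-u\rangle\ge0$. Hence $x\in S$. If $x'$ is another such limit, then

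$$2\langle x^k,x-x'\rangle=|x^k-x'|^2-|x^k-x|^2+|x|^2-|x'|^2$$

converges by (a). Taking the limit along the two subsequences gives $\langle x,x-x'\rangle=\langle x',x-x'\rangle$, so $x=x'$. $\square$

**Theorem 2.1** *Let $A$ be a maximal monotone operator on $H$ with $S\ne\emptyset$, and let $\{x^k\}$ satisfy* (1), *where for some constants $\lambda,\alpha$ and all $k\ge1$:*

(i) $\lambda_k\ge\lambda>0$.

(ii) $0\le\alpha_k\le\alpha<1$.

*Assume that*

$$\sum_{k=1}^\infty\alpha_k^2|x^k-x^{k-1}|^2<\infty, \tag{5}$$

*which holds in particular under* (2), *since $\alpha_k^2\le\alpha_k$. Then $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** For $k\ge1$, let $t_k:=1+\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots$. By (ii) we have $1\le t_k\le1/(1-\alpha)$, and $t_k=1+\alpha_kt_{k+1}$. Define

$$p^k:=x^{k-1}+t_k(x^k-x^{k-1})=x^k+t_{k+1}\alpha_k(x^k-x^{k-1}). \tag{6}$$

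The second expression and (5) give

$$\sum_{k=1}^\infty|p^k-x^k|^2<\infty. \tag{7}$$

Using the second expression for $p^k$ and the first for $p^{k+1}$, we obtain from (1)

$$p^k-p^{k+1}=t_{k+1}\big[\alpha_k(x^k-x^{k-1})-(x^{k+1}-x^k)\big]\in t_{k+1}\lambda_kA(x^{k+1}). \tag{8}$$

Let $z\in S$. By monotonicity $\langle p^k-p^{k+1},x^{k+1}-z\rangle\ge0$, which by (4) reads

$$|p^{k+1}-z|^2+|p^k-x^{k+1}|^2\le|p^k-z|^2+|p^{k+1}-x^{k+1}|^2. \tag{9}$$

Thus the nonnegative quantity $|p^k-z|^2+\sum_{j>k}|p^j-x^j|^2$, which is finite by (7), decreases by at least $|p^k-x^{k+1}|^2$ from $k$ to $k+1$. It therefore converges, so $\{|p^k-z|\}$ converges and $|p^k-x^{k+1}|\to0$.

Since $|p^k-x^k|\to0$, it follows that $\{|x^k-z|\}$ converges and $|p^k-p^{k+1}|\to0$. The first fact is condition (a) of Lemma 2.1. The second gives (b), by (8) and $t_{k+1}\lambda_k\ge\lambda$. $\square$

The point $p^k$ depends on future values of the parameters. This is harmless even when they are chosen on-line, because $p^k$ is used only in the analysis of a given sequence and is never computed. For example, (5) is guaranteed by taking any $\alpha_k\in[0,\alpha]$ with $\alpha_k|x^k-x^{k-1}|\le1/k$, which allows larger values than the rule $\alpha_k|x^k-x^{k-1}|^2\le1/k^2$ suggested in [1]. Although (5) is thus easier to enforce than (2), the two conditions turn out to be equivalent under the other hypotheses of the theorem. Indeed, summing (9) gives $\sum|p^k-x^{k+1}|^2<\infty$, and then (7) yields $\sum|x^{k+1}-x^k|^2<\infty$.

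In [1, Proposition 2.1], condition (2) is shown to be automatic when $\alpha<1/3$ and $\{\alpha_k\}$ is nondecreasing. Decreasing sequences whose distances to their limit are summable are treated in [12, Theorem 3.8]. Inequality (9) shows that, for (1), no monotonicity of $\{\alpha_k\}$ is needed.

**Proposition 2.1** *Let $A$ be a maximal monotone operator on $H$ with $S\ne\emptyset$, and let $\{x^k\}$ satisfy* (1) *with* (i) *and*

(ii)′ $0\le\alpha_k\le\alpha<1/3$ *for all $k\ge1$.*

*Then $\sum_{k=1}^\infty|x^{k+1}-x^k|^2<\infty$, and $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** Define $t_k$ and $p^k$ as above and fix $z\in S$. Inequality (9) remains valid, since its derivation did not use (5). With $\beta:=\alpha/(1-\alpha)<1/2$, formula (6) gives

$$|p^{k+1}-x^{k+1}|=(t_{k+1}-1)|x^{k+1}-x^k|\le\beta|x^{k+1}-x^k|.$$

Put $E_k:=|p^k-z|^2+|p^k-x^k|^2$. From (9) and the inequality $|a|^2+|b|^2\ge\frac12|a-b|^2$, we get

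$$\begin{aligned}E_{k+1}-E_k&\le2|p^{k+1}-x^{k+1}|^2-\big(|p^k-x^{k+1}|^2+|p^k-x^k|^2\big)\\&\le-\Big(\frac12-2\beta^2\Big)|x^{k+1}-x^k|^2.\end{aligned}$$

As $E_k\ge0$, summation yields

$$\sum_{k=1}^\infty|x^{k+1}-x^k|^2\le\frac{2E_1}{1-4\beta^2}<\infty.$$

Hence (5) holds and Theorem 2.1 applies. $\square$

Since (8) is a purely algebraic consequence of (1), the same substitution can be made in relaxed and splitting versions of the method. We leave open how far it simplifies their analysis.
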